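# Order-Optimal Deterministic Solvers for Feedback-Type Linear Equations under Small Phase Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many matrix–vector products are needed to solve a feedback-type linear equation whose two component matrices satisfy the small phase condition. We first construct causal filters that reproduce a semi-sectorial matrix in steady state and remain nearly accretive beyond the unit disk. Two such filters, run at different speeds, give an explicit iteration whose rate depends only on known bounds for the phases and the loop gain $L$. The matrices may be singular, nonnormal and noncommuting. We then prove lower bounds for deterministic algorithms with dimension-independent budgets. Suppose that $L\ge1024$ and the relative error tolerance is at most $\eta/L$, where $\eta$ is the phase margin. Then the numbers of products that the iteration takes with the two matrices are simultaneously worst-case optimal up to absolute constants, both with and without adjoints. A power-network model illustrates the bounds.

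*Keywords:* feedback-type equation, small phase theory, numerical range, iterative method, matrix–vector complexity.

## 1 Introduction

At a fixed frequency, the signals in a feedback loop with components $G,H\in\mathbb C^{n\times n}$ satisfy

$$
\begin{bmatrix}I&H\\-G&I\end{bmatrix}\begin{bmatrix}u_1\\u_2\end{bmatrix}=\begin{bmatrix}w_1\\w_2\end{bmatrix}.\tag{1}
$$

For large networks, one wants to solve (1) using only products with $G$ and $H$. The two kinds of product can differ greatly in cost, so we count them separately.

The small phase condition makes (1) solvable at any loop gain [2]. Xie, Chen and Qiu [1, Theorem 1] turned this into an algorithm for sectorial $G$ and semi-sectorial $H$, by applying Richardson iteration to a strictly accretive convex combination of two forms of (1). Its convergence factor can be arbitrarily close to $1$ even when the gains and phases are fixed (Example 1), and a singular $G$ requires a nullspace computation. They leave the choice of parameters for fastest convergence open.

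Sharp complexity results are available for a single matrix. With adjoints, condition number $\kappa$ costs $\Theta(\kappa\log(1/\varepsilon))$ products [4]. Without adjoints, Faber polynomials give bounds in terms of the numerical range [5]. Chen, Epperly, Mahoney, Meyer and Urschel [3] showed that normal matrices whose spectrum avoids a sector of angle $\theta$ cost $\Theta(\theta^{-2}\kappa^{\pi/\theta}\log(1/\varepsilon))$ products. These results do not exploit separate access to $G$ and $H$. Resolvent splitting [6–8] does, but it solves a linear system with each component at every step. Explicit accelerated methods are known for strongly convex gradients with a skew-symmetric coupling [9], and separately optimal counts are known for composite and saddle-point problems [10, 11].

This paper makes three contributions.

1. It gives an explicit iteration for all semi-sectorial pairs under the small phase condition. The rate depends only on gain and phase bounds, and no nullspace is computed (Theorem 1).
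2. It proves matching lower bounds for each matrix, uniformly in the field angles and the phase margin (Theorem 2). They concern deterministic algorithms with dimension-independent budgets, and they match when $L\ge1024$ and $\varepsilon\le\eta/L$.
3. It identifies an interaction between the two matrices. When one phase sector opens to a half-plane, the gain exponent of the *other* matrix doubles.

For fixed phase sectors with half-angles $\alpha_1,\alpha_2$, put $p_i=\pi/(2\pi-2\alpha_i)$. As $L\to\infty$, the optimal counts in the above sense are as follows, with the factor $\log(1/\varepsilon)$ omitted.

| Half-angles | $G$, no adjoint | $H$, no adjoint | Either matrix, with its adjoint |
|---|---|---|---|
| $\alpha_1,\alpha_2<\pi/2$ | $L^{p_1}$ | $L^{p_2}$ | $L^{1/2}$ |
| $\alpha_1<\alpha_2=\pi/2$ | $L^{2p_1}$ | $L$ | $L$ |

Several ingredients come from earlier work. The exponent $p_i$ is the known single-matrix exponent [3]. The phase rotation is that of [1], and the outer loop is of Peaceman–Rachford type [6, 8]. We use dynamic multipliers [12], exponentially weighted quadratic constraints [13], extrapolation as in [14], and the idea of sliding [10]. The lower bounds use a resisting oracle [15] and an alternating chain as in [16]. The new parts are the filters, their multirate interconnection, and the hard pairs that match them.

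Section 2 fixes the problem class and Section 3 constructs the filters. Section 4 states the method and the theorems, Section 5 treats power networks, and Section 6 concludes. The theorems are proved in the appendices.

*Notation:* We write $j=\sqrt{-1}$, $\langle x,y\rangle=x^*y$, $\operatorname{Re}A=(A+A^*)/2$ and $\operatorname{Im}A=(A-A^*)/(2j)$. Norms are Euclidean or spectral. The relation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ means $x\lesssim y\lesssim x$. We set $A_1=G$, $A_2=H$ and $i'=3-i$.

## 2 Preliminaries

Let $W(A)=\{x^*Ax:\|x\|=1\}$ and $\mathcal S(\gamma,\alpha)=\{re^{j\phi}:r\ge0,\ |\phi-\gamma|\le\alpha\}$.

**Definition 1.** Let $\alpha_1,\alpha_2\in[0,\pi/2]$, $\gamma_1,\gamma_2\in\mathbb R$ and $L=\ell^2\ge1$. Assume that the *phase margin*

$$
\eta=\pi-|\gamma_1+\gamma_2|-\alpha_1-\alpha_2
$$

is positive. The class $\mathcal C$ consists of all pairs $(A_1,A_2)$, of any dimension, with $W(A_i)\subset\mathcal S(\gamma_i,\alpha_i)$ and $\|A_i\|\le\ell$.

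These are sectored-disk constraints [17], and $\eta>0$ is the small phase condition. Every pair of nonzero matrices satisfying that condition lies in such a class, with $L=\max\{1,\|G\|\|H\|\}$, after a scaling $(G,H,u_2,w_2)\mapsto(sG,H/s,su_2,sw_2)$ with $s>0$.

The complexity of $\mathcal C$ will be expressed through

$$
p_i=\frac{\pi}{2(\pi-\alpha_i)},\qquad
\chi_i=\frac{\cos^2\alpha_i}{\cos\alpha_i+\eta},\qquad
\Lambda_i=\frac{L}{\chi_{i'}+\chi_i/L},
$$

$$
K_i=\frac{\Lambda_i^{p_i}}{\eta}\quad(i=1,2),\qquad
K_0=\frac1\eta\sqrt{\frac{\Lambda_1\Lambda_2}{L}}.\tag{2}
$$

These numbers are finite because $\alpha_1+\alpha_2<\pi$.

We now normalize the phases. By complex conjugation of (1), assume $\gamma_1+\gamma_2\ge0$. Put $a_i=\pi/2-\alpha_i$, so that $\eta\le a_1+a_2$. Choose $m_1+m_2=\eta$ with

$$
\min\{a_i,\eta/2\}\le m_i\le a_i.\tag{3}
$$

To do so, take $m_i=a_i$ if some $a_i<\eta/2$, and take $m_1=m_2=\eta/2$ otherwise. Applying the above scaling with a unimodular $s$, we may assume from now on that $\gamma_i=a_i-m_i$.

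Say that $A$ has *type* $(\ell,a,m)$ if $\|A\|\le\ell$ and $W(A)\subset\mathcal S(\gamma,\pi/2-a)$ with $|\gamma|=a-m$. Here $0\le m\le a\le\pi/2$, and $m>0$ unless $a=0$. Thus $A_i$ has type $(\ell,a_i,m_i)$. Being accretive, it also has type $(\ell,0,0)$.

With $c_0=2^{-15}$, define

$$
\tau_i=\sin m_i\sin a_i,\qquad
\delta_i=\frac{c_0}{\ell}\Big(\tau_{i'}+\frac{c_0\tau_i}{L}\Big),\qquad
\delta=\sqrt{\delta_1\delta_2}.\tag{4}
$$

**Lemma 1.** *The following statements hold.*

*(i) $\delta_i\asymp\eta\ell/\Lambda_i$ and $1/\delta\asymp K_0$.*

*(ii) $K_0\lesssim K_i$.*

*(iii) $\delta_{i'}\le c_0(\tau_i/\ell+\delta_i/L)$, $\ \delta_i/\delta_{i'}\le L/c_0$, and $\eta^2/L\lesssim\delta\le2c_0$.*

*Proof.* (i) By (3), $m_i\asymp\min\{a_i,\eta\}\asymp a_i\eta/(a_i+\eta)$. Since $\cos\alpha_i\asymp a_i$, we get $\tau_i\asymp\eta\chi_i$, and both claims follow.

(ii) We have $\Lambda_{i'}/L\le\min\{\Lambda_i,1/\chi_i\}$. If $\alpha_i=\pi/2$, this gives $K_0\le K_i$. Otherwise, take the geometric mean of the two bounds with weights $2p_i-1$ and $2-2p_i$ to obtain $K_0\le\chi_i^{-(1-p_i)}K_i$. For $x=\cos\alpha_i$ we have $\chi_i\ge x^2/5$ and $1-p_i\le2a_i/\pi\le x$. The factor is therefore at most $5x^{-2x}\le5e^{2/e}$.

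(iii) The upper bounds follow directly from (4). Some $a_i$ is at least $\eta/2$. For this index $\tau_i\gtrsim\eta^2$, while $\delta^2\ge c_0^3\tau_i^2/L^2$. ∎

**Lemma 2.** *If $A$ has type $(\ell,a,m)$ and $\tau=\sin m\sin a$, then $\operatorname{Re}\langle u,Au\rangle\ge(\tau/\ell)\|Au\|^2$ for all $u$.*

*Proof.* The case $a=0$ is trivial. Otherwise let $\alpha=\pi/2-a$, $B=e^{-j\gamma}A$ and $S=\operatorname{Re}B$. Since $\pm\operatorname{Im}B\le(\tan\alpha)S$, we can write $B=S^{1/2}(I+jZ)S^{1/2}$ with $Z$ Hermitian and $\|Z\|\le\tan\alpha$ (cf. [18, Ch. VI]). Hence $\|Au\|^2\le\ell\sec^2\alpha\,\langle u,Su\rangle$. On the other hand,

$$
\operatorname{Re}\langle u,Au\rangle\ge(\cos\gamma-|\sin\gamma|\tan\alpha)\langle u,Su\rangle=\frac{\sin m}{\cos\alpha}\langle u,Su\rangle.\qquad∎
$$

## 3 Nearly Accretive Filters

### 3.1 Filters for a semi-sectorial matrix

The variable $z$ stands for a delay of one step.

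**Definition 2.** Let $0<\beta\le1$ and $d,d'>0$. A *$(\beta,d,d')$-filter* for $A$ is a function

$$
\Phi(z)=\mu(1-z)I+f(z)A+\tilde f(z)A^*
$$

with the following properties. The constant $\mu$ is nonnegative, and the scalar functions $f,\tilde f$ are analytic near the disk $|z|\le1+\beta$ and vanish at $0$. Moreover, $\Phi(1)=A$ and

$$
\operatorname{Re}\langle u,\Phi(z)u\rangle+d\|u\|^2\ge d'\|\Phi(z)u\|^2\quad\text{for all }u\text{ and }|z|\le1+\beta.\tag{5}
$$

The filter is *forward* if $\tilde f=0$.

The iteration will be explicit because $\Phi(0)$ is scalar, and it will have the correct limit because $\Phi(1)=A$. Its speed is governed by $\beta$.

**Lemma 3.** *Let $A$ have type $(\ell,a,m)$ with center $\gamma$, and let $0<d\le\ell$. Put $\nu=2a/\pi$, $p=1/(1+\nu)$, $\tau=\sin m\sin a$, $\vartheta=\gamma/\nu$ (with $\vartheta=0$ if $a=0$) and $\sigma=\cos\vartheta$. Define*

$$
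\beta=\sigma^{1-p}\Big(\frac d{48\ell}\Big)^p,\qquad
\lambda=\frac\sigma{2\beta},\qquad
\mu=\frac{8\ell}{\max\{1,\lambda\}^\nu},
$$

$$
b(z)=1+\lambda e^{j\vartheta}(1-z),\qquad F(z)=\frac2{1+b(z)^\nu},
$$

*using the principal power. Then*

$$
\Phi(z)=\mu(1-z)I+\big[F(z)-F(0)(1-z)^2\big]A\tag{6}
$$

*is a forward $(\beta,d,R/250)$-filter for $A$, where $R=\tau/\ell+d/\ell^2$ if $a\le\pi/4$, and $R=\tau/\ell$ otherwise.*

*Proof.* Let $|z|\le1+\beta$. Then $\operatorname{Re}(e^{-j\vartheta}b(z))\ge\sigma-\lambda\beta=\sigma/2>0$. Consequently

$$
|\arg b(z)^\nu-\gamma|\le a,\qquad|\arg b(z)^\nu|<\pi,\tag{7}
$$

and $F$ is analytic near the disk. The bracket in (6) equals $0$ at $z=0$ and $1$ at $z=1$. It remains to prove (5). Write $\Phi(z)u=y+e$, where

$$
y=F(z)Au,\qquad e=\mu(1-z)u-F(0)(1-z)^2Au.
$$

Put $v=F(z)u$, so that $y=Av$ and $u=\frac12(1+b^\nu)v$. By (7), the number $\overline{b^\nu}\langle v,Av\rangle$ has nonnegative real part. Lemma 2 gives

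$$
\operatorname{Re}\langle u,y\rangle\ge\tfrac12\operatorname{Re}\langle v,Av\rangle\ge\frac\tau{2\ell}\|y\|^2.
$$

If $a\le\pi/4$, then $|\arg b^\nu|\le\pi/2$, so $|F|\le2$ and $\|y\|\le2\ell\|u\|$. In both cases,

$$
\operatorname{Re}\langle u,y\rangle+\frac d2\|u\|^2\ge\frac R8\|y\|^2.\tag{8}
$$

Next, $|b(0)|\ge\max\{1,\lambda\}$ and $\operatorname{Re}b(0)^\nu\ge0$, so $\ell|F(0)|\le\mu/4$. We also have $|1-z|\le3$ and

$$
2\operatorname{Re}(1-z)=|1-z|^2+1-|z|^2\ge|1-z|^2-3\beta.
$$

It follows that

$$
\operatorname{Re}\langle u,e\rangle\ge\frac\mu4\big(|1-z|^2-6\beta\big)\|u\|^2,\qquad
\|e\|\le\frac{7\mu}4|1-z|\,\|u\|.
$$

Since $\frac32\mu\beta\le24\ell\beta^{1+\nu}\sigma^{-\nu}=d/2$, $\mu\le8\ell$ and $R\le2/\ell$, we obtain

$$
\operatorname{Re}\langle u,e\rangle+\frac d2\|u\|^2\ge\frac{4\|e\|^2}{49\mu}\ge\frac R{196}\|e\|^2.\tag{9}
$$

Add (8) and (9), and use $\|y+e\|^2\le204\,(\|y\|^2/8+\|e\|^2/196)$. ∎

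### 3.2 Filters for the two components

In the loop, the shortage $d$ of each filter must be covered by the excess $d'$ of the other.

**Lemma 4.** *Let $(A_1,A_2)\in\mathcal C$. Each $A_i$ has*

*(i) a forward $(\beta_i,\delta_i,4\delta_{i'})$-filter with $1/\beta_i\lesssim K_i$;*

*(ii) a $(\beta_i,\delta_i,4\delta_{i'})$-filter with $\beta_i=2\delta$.*

*The scalar coefficients of these filters depend only on $\mathcal C$.*

*Proof.* A filter remains a filter when $\beta$ or $d'$ is decreased.

(i) Apply Lemma 3 with type $(\ell,a_i,m_i)$ and $d=\delta_i$, so that $p=p_i$. If $a_i\le\pi/4$, Lemma 1(iii) gives $R\ge\delta_{i'}/c_0$. If $a_i>\pi/4$, then $m_i\ge\eta/4$ and $\tau_i\ge\eta/9\ge\tau_{i'}/9$, so $R\ge\delta_{i'}/(2c_0)$. In both cases $R/250\ge4\delta_{i'}$.

If $a_i>0$, then $\sigma=\sin(\pi m_i/(2a_i))\ge m_i/a_i\ge\eta/\pi$. If $a_i=0$, then $\sigma=1$. Lemma 1(i) now yields

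$$
\beta_i\gtrsim\eta^{1-p_i}(\eta/\Lambda_i)^{p_i}=1/K_i.
$$

(ii) Suppose first that $\tau_i/\ell\le\delta_i/L$, so that $\delta_{i'}\le2c_0\delta_i/L$. Lemma 3 with type $(\ell,0,0)$ and $d=\delta_i$ gives

$$
\beta=\frac{\delta_i}{48\ell}\ge2\delta,\qquad d'=\frac{\delta_i}{250L}\ge4\delta_{i'}.
$$

Otherwise $\tau_i>0$ and $\delta_{i'}\le2c_0\tau_i/\ell$. Put $B=e^{-j\gamma_i}A_i$ and

$$
P_\pm=\frac12\Big(\frac{\operatorname{Re}B}{\cos\alpha_i}\pm\frac{\operatorname{Im}B}{\sin\alpha_i}\Big),
$$

with $P_\pm=B/2$ if $\alpha_i=0$. These matrices are positive semidefinite, and their sum has norm at most $\ell/\cos\alpha_i$. Moreover,

$$
A_i=e^{j(\gamma_i+\alpha_i)}P_++e^{j(\gamma_i-\alpha_i)}P_-.
$$

The two terms have types $(\ell/\cos\alpha_i,\pi/2,m_\pm)$ with $m_\pm\ge m_i$. Apply Lemma 3 to each, with $d=\delta_i/2$. Both filters have $d'\ge\tau_i/(250\ell)$ and

$$
\beta^2\ge\frac{\tau_i\delta_i}{96\ell}\ge\frac{\delta^2}{192c_0}\ge4\delta^2.
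$$

Their sum is a filter for $A_i$ with $d=\delta_i$ and $d'=\tau_i/(500\ell)\ge4\delta_{i'}$. ∎

## 4 Order-Optimal Methods for Feedback Equations under Small Phase Condition

We first recall the method of [1]. Once $G$ has been rotated to be strictly accretive and $H$ to be accretive, it iterates with $I-cT_\theta$, where $c$ is a scalar step and

$$
T_\theta=\theta\begin{bmatrix}I&H\\-G&I\end{bmatrix}+(1-\theta)\begin{bmatrix}G&-I\\I&H\end{bmatrix}.
$$

When $\|H-G^*\|>2$, it requires $0<\theta<\lambda_0/(\lambda_0+\|H-G^*\|^2/4-1)$, where $\lambda_0=\lambda_{\min}(\operatorname{Re}G)+\lambda_{\min}(\operatorname{Re}H)$.

**Example 1.** Fix $\ell>2$, and let $G=\operatorname{diag}(\ell,t,t)$ and $H=\operatorname{diag}(0,\ell,0)$ with $t\downarrow0$. Every admissible rotation has $\lambda_0\le t$, so $\theta\to0$. The $2\times2$ block of $T_\theta$ belonging to the third coordinate then has eigenvalues tending to $\pm j$. Hence the spectral radius of $I-cT_\theta$, even minimized over $c\in\mathbb C$, tends to $1$. All these pairs lie in one class $\mathcal C$, for which $K_1=K_2\asymp\ell$.

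We now describe the new method. For each $i$, take the filter $\Phi_i$ of Lemma 4(i) if only products with $A_i$ are allowed. Take that of Lemma 4(ii) if products with $A_i^*$ are also allowed. Correspondingly, set

$$
M_i=\begin{cases}K_i&\text{without products with }A_i^*,\\K_0&\text{with products with }A_i^*.\end{cases}
$$

A product with either $A_i$ or $A_i^*$ counts as one *query to $A_i$*.

Let $s_i=\sqrt{\delta_{i'}/\delta_i}$. Equation (1) keeps its form in the variables

$$
\hat A_i=s_iA_i,\qquad\hat u=(u_1,s_1u_2),\qquad\hat w=(w_1,s_1w_2).
$$

The function $\hat\Phi_i=s_i\Phi_i=\sum_{l\ge0}\Phi_{i,l}z^l$ is a $(\beta_i,\delta,4\delta)$-filter for $\hat A_i$.

**Algorithm 1.** Set $\kappa=1-4\delta$, $q_i=\lceil2\delta/\beta_i\rceil$ and $\zeta_2(-1)=0$. In round $k=0,1,\dots$, perform the following steps for $i=1$ and then for $i=2$.

1. Form the input $\xi_i(k)$, where
$$
\xi_1(k)=\zeta_2(k-1)+\hat w_1-\kappa\hat w_2,\qquad
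\xi_2(k)=-\zeta_1(k)+\kappa\hat w_1+\hat w_2.\tag{10}
$$
2. For $t=kq_i,\dots,(k+1)q_i-1$, compute $v_i(t)$ from
$$
(I+\kappa\Phi_{i,0})v_i(t)=\xi_i(k)-\kappa\sum_{l=1}^t\Phi_{i,l}v_i(t-l).\tag{11}
$$
Store $A_iv_i(t)$, and also $A_i^*v_i(t)$ if the filter uses it.
3. Let $\bar v_i(k)$ be the mean of these $q_i$ vectors $v_i(t)$, and set
$$
\zeta_i(k)=\big((1+\kappa^2)\bar v_i(k)-\xi_i(k)\big)/\kappa.
$$

The output of round $k$ is $u(k)=(\bar v_1(k),\bar v_2(k)/s_1)$.

Since $\Phi_{i,0}$ is a nonnegative multiple of $I$, solving (11) takes only a scalar division.

**Theorem 1.** *Let $(G,H)\in\mathcal C$. Then (1) has a unique solution $u^\star$, and the following statements hold.*

*(i) Algorithm 1 satisfies*

$$
\|u(k)-u^\star\|\lesssim(L/\eta)^3e^{-\delta k}\|u^\star\|,\qquad\delta\asymp1/K_0.
$$

*(ii) For $0<\varepsilon\le1/2$, it reaches relative error $\varepsilon$ with*

$$
N_i\lesssim M_i\log\frac{4L}{\eta\varepsilon}
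$$

*queries to $A_i$, simultaneously for $i=1,2$.*

*Proof.* See Appendix A. ∎

For the converse, an *algorithm with budget $(N_1,N_2)$* is any deterministic procedure that knows $\mathcal C$, $n$ and $w$, and makes at most $N_i$ adaptive queries to $A_i$. The budgets are finite and independent of $n$. Query vectors and outputs are unrestricted.

**Theorem 2.** *Let $L\ge1024$ and $0<\varepsilon<1/3$. Suppose an algorithm with budget $(N_1,N_2)$ returns $\tilde u$ with $\|\tilde u-u^\star\|\le\varepsilon\|u^\star\|$ for every pair in $\mathcal C$ and every $w$. Then*

$$
N_i\gtrsim M_i\log(1/\varepsilon),\qquad i=1,2.
$$

*In particular, for $\varepsilon\le\eta/L$, both counts of Algorithm 1 are optimal up to absolute constants.*

*Proof.* See Appendix B. ∎

**Remark 1.** The bound on $N_i$ holds however large $N_{i'}$ is. Extra queries to one matrix therefore cannot lower the order of the count for the other.

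**Remark 2.** Take $\gamma_i=0$ and $\alpha_1=\alpha_2=80^\circ$. The spectrum of $I+HG$ is then only guaranteed an angular gap of $40^\circ$, and the bound of [3] grows like $L^{4.5}$. The condition number of (1) can exceed $L$, as $G=\ell$, $H=0$ shows, so the bound for the normal equations is at least linear in $L$. Theorem 1 gives $L^{0.9}$ without adjoints and $L^{0.5}$ with them, up to the logarithm.

**Remark 3.** The theorems count products in exact arithmetic. Like full GMRES, recurrence (11) stores all past products and takes $O(nt)$ further operations at step $t$. The constants are large and have not been optimized. The proof of Theorem 1 also applies to bounded operators on a Hilbert space.

## 5 Case Study

We evaluate the bounds analytically for the power-network model of [1, Section 5]. At frequency $\omega>0$,

$$
G=\operatorname{diag}\Big(\frac1{j\omega J_r+D_r}\Big),\qquad H=\frac{\mathcal L}{j\omega}.
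$$

The inertias satisfy $J_r\in[8,12]$ and the total dampings satisfy $D_r\in[9,15]$. We assume that the network Laplacian $\mathcal L$ is positive semidefinite.

Here $\alpha_2=0$, and we may take

$$
2\alpha_1=\arctan\frac{4\omega}3-\arctan\frac{8\omega}{15}<0.45,\qquad
\eta=\frac\pi2-\arctan\frac{4\omega}3,\qquad
L=\max\Big\{1,\frac{\|\mathcal L\|}{9\omega}\Big\}.
$$

Thus $\chi_i\asymp1$, $\Lambda_i\asymp L$, $p_1<0.54$ and $p_2=1/2$. For $\omega\le1$ we have $\eta>0.64$, so Algorithm 1 needs

$$
O\big(\sqrt L\,\log(2L/\varepsilon)\big)
$$

products with the Laplacian. The same bound holds for $G$, whose adjoint is available. Apart from the logarithm, these counts grow like $\omega^{-1/2}$ as $\omega\to0$, while the loop gain grows like $\omega^{-1}$.

## 6 Conclusion

Nearly accretive filters turn the small phase condition into an explicit solver whose rate is uniform over given gain and phase bounds. For $L\ge1024$ and $\varepsilon\le\eta/L$, the quantities (2) give the deterministic, dimension-independent query complexity of each component up to absolute constants. Sharp constants, short recurrences and lower bounds for randomized algorithms are not addressed here.

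## Appendix A: Proof of Theorem 1

*Step 1: contraction.* Let $|z|\le1+\beta_i$. Put $y=\hat\Phi_i(z)u$, $\xi=u+\kappa y$ and $\zeta=\kappa u-y$. By (5), $\operatorname{Re}\langle u,\xi\rangle\ge(1-\delta)\|u\|^2$, so $I+\kappa\hat\Phi_i(z)$ is invertible. Using (5) again, together with $\delta\le1/12$,

$$
\begin{aligned}
\|\xi\|^2-\|\zeta\|^2&=(1-\kappa^2)(\|u\|^2-\|y\|^2)+4\kappa\operatorname{Re}\langle u,y\rangle\\
&\ge4\delta\|u\|^2+(8\delta-48\delta^2)\|y\|^2\\
&\ge2\delta(\|\xi\|^2+\|\zeta\|^2).
\end{aligned}
$$

The last line uses $\|\xi\|^2+\|\zeta\|^2=(1+\kappa^2)(\|u\|^2+\|y\|^2)$. Hence $C_i=(\kappa I-\hat\Phi_i)(I+\kappa\hat\Phi_i)^{-1}$ is analytic near the disk, and

$$
\|C_i(z)\|\le e^{-2\delta}\qquad(|z|\le1+\beta_i).\tag{12}
$$

*Step 2: the fixed point.* Put $\xi_i^\star=(I+\kappa\hat A_i)\hat u_i^\star$ and $\zeta_i^\star=C_i(1)\xi_i^\star$. Substitution shows that (1) is equivalent to

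$$
\xi_1^\star=\zeta_2^\star+\hat w_1-\kappa\hat w_2,\qquad
\xi_2^\star=-\zeta_1^\star+\kappa\hat w_1+\hat w_2.
$$

By (12), this system has a unique solution, and

$$
\|u^\star\|\le C_{\mathcal C}\|w\|\tag{13}
$$

with a constant depending only on $\mathcal C$.

*Step 3: one inner loop.* Let $x_i(k)=\xi_i(k)-\xi_i^\star$ and $o_i(k)=\zeta_i(k)-\zeta_i^\star$. Fix a horizon $k_0$ and write $\|x\|_\delta^2=\sum_{k=0}^{k_0}e^{2\delta k}\|x(k)\|^2$. We claim that

$$
\|o_i\|_\delta\le e^{-\delta}\|x_i\|_\delta+\sqrt{2/\delta}\,\|\xi_i^\star\|.\tag{14}
$$

Drop the index $i$ and let $r=e^{\delta/q}\le e^{\beta/2}\le1+\beta$. Define

$$
X(t)=x(\lfloor t/q\rfloor),\qquad
O(t)=\big((1+\kappa^2)v(t)-\xi(\lfloor t/q\rfloor)\big)/\kappa-\zeta^\star.
$$

Then $o(k)$ is the mean of $O(t)$ over round $k$. By (11), as formal power series,

$$
\sum_tO(t)z^t=C(z)\sum_tX(t)z^t+\frac{C(z)-C(1)}{1-z}\,\xi^\star.
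$$

The last term is analytic near $|z|\le r$, and the mean of $|1-z|^{-2}$ on $|z|=r$ is $1/(r^2-1)$. Truncating $X$ at $t=(k_0+1)q$ does not change the earlier values of $O$. Parseval's identity and (12) therefore give

$$
\Big(\sum r^{2t}\|O(t)\|^2\Big)^{1/2}\le e^{-2\delta}\Big(\sum r^{2t}\|X(t)\|^2\Big)^{1/2}+\frac{2\|\xi^\star\|}{\sqrt{r^2-1}},
$$

where the sums run over $t<(k_0+1)q$.

During round $k$ we have $e^{\delta k}\le r^t\le e^{\delta(k+1)}$. Thus the left side is at least $\sqrt q\,\|o\|_\delta$, and the sum on the right is at most $qe^{2\delta}\|x\|_\delta^2$. Since $q(r^2-1)\ge2\delta$, this proves (14).

*Step 4: closing the loop.* By (10),

$$
\|x_2\|_\delta=\|o_1\|_\delta,\qquad\|x_1\|_\delta\le\|\zeta_2^\star\|+e^\delta\|o_2\|_\delta.
$$

Together with (14), these give $(1-e^{-\delta})\|x_1\|_\delta\lesssim\delta^{-1/2}\|\xi^\star\|$. All four weighted norms are therefore $\lesssim\delta^{-3/2}\|\xi^\star\|$, uniformly in $k_0$. Since $\bar v_i-\hat u_i^\star=(x_i+\kappa o_i)/(1+\kappa^2)$,

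$$
\|\bar v(k)-\hat u^\star\|\lesssim\delta^{-3/2}e^{-\delta k}\|\xi^\star\|.
$$

Lemma 1(iii) gives $s_i\lesssim\ell$. Hence $\|\xi^\star\|\lesssim L\|\hat u^\star\|$, and undoing the scaling multiplies the relative error by at most $\max_i s_i\lesssim\ell$. The resulting prefactor is $(L/\delta)^{3/2}\lesssim(L/\eta)^3$, which proves (i).

By (i), $O(K_0\log(4L/(\eta\varepsilon)))$ rounds suffice. With a forward filter, each round makes $q_i\lesssim1+K_i/K_0\lesssim K_i/K_0$ queries to $A_i$, by Lemmas 1 and 4. With the other filter, $q_i=1$ and each round makes at most two queries. This proves (ii). ∎

## Appendix B: Proof of Theorem 2

The substitution $(u_1,u_2,w_1,w_2)\mapsto(u_2,-u_1,w_2,-w_1)$ exchanges $G$ and $H$. It therefore suffices to bound $N_1$.

### B.1 Two lemmas

**Lemma 5.** *Let $E_0\subset E_1\subset\cdots$ be finite-dimensional subspaces with dense union in a Hilbert space. Let $P_k$ be the orthogonal projection onto $E_k\oplus E_k$. Let $A_1,A_2$ be operators obeying the norm and sector bounds of $\mathcal C$, and assume:*

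- *$A_2$ and $A_2^*$ leave each $E_k$ invariant;*
- *$A_1$ maps $E_k$ into $E_{k+1}$, and so does $A_1^*$ if its products are allowed;*
- *$u^\star\ne0$ solves (1) with $w_1,w_2\in E_0$, and $\|(I-P_k)u^\star\|\ge\varrho^{k+1}\|u^\star\|$ for all $k$.*

*Then any algorithm as in Theorem 2 has $\varepsilon\ge\varrho^{N_1+1}$.*

*Proof.* Compress both operators to $E_N$, where $N>N_1$. The compressed pair lies in $\mathcal C$ and keeps the mapping properties. Let $u^N$ be its solution. The residual of $P_Nu^\star$ in the compressed equation tends to zero, so (13) gives $u^N\to u^\star$.

Let $n=\dim E_N+N_1+N_2+2$. We run the algorithm on the matrices $VA_iV^*$ and the vectors $Vw_i$, constructing the isometry $V:E_N\to\mathbb C^n$ during the run.

Fix $V$ on $E_0$ arbitrarily. When the $k$th query to $A_1$ is submitted, extend $V$ from $E_{k-1}$ to $E_k$. Choose the new directions orthogonal to all query vectors so far, including the current one. At termination, extend $V$ to $E_N$ with directions orthogonal to all queries and to both output vectors.

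A vector $x$ queried after exactly $k$ earlier queries to $A_1$ has $V^*x\in E_k$. Its answer thus depends only on the part of $V$ fixed when the answer is given, so the run is consistent with the final $V$. The output satisfies $V^*\tilde u_i\in E_{N_1}$, while the solution is $(Vu_1^N,Vu_2^N)$. Hence $\varepsilon\|u^N\|\ge\|(I-P_{N_1})u^N\|$. Let $N\to\infty$. ∎

We shall construct such instances with

$$
1/3\le\varrho<1,\qquad1-\varrho\lesssim1/M_1.\tag{15}
$$

Lemma 5 then gives $N_1+1\gtrsim M_1\log(1/\varepsilon)$. It also gives $N_1\ge1$, since $\varepsilon<1/3$. The theorem follows.

For both constructions, define

$$
\psi_i=\min\{\alpha_i,\eta\},\quad
\omega_i=e^{j(\gamma_i+\alpha_i-\psi_i)},\quad
\hat\chi_i=\frac{\cos^2\alpha_i}{\cos(\alpha_i-\psi_i)},\quad
\psi=\eta+\psi_1+\psi_2.
$$

Then

$$
0<\psi\le\min\{\pi,3\eta\},\qquad\omega_1e^{j\psi}=-\bar\omega_2,\qquad\hat\chi_i\le\min\{1,5\chi_i\}.\tag{16}
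$$

For the bound $5\chi_i$, note that $\cos(\alpha_i-\psi_i)$ equals either $1$ or $\sin(a_i+\eta)$ with $a_i+\eta<\pi/2$. In each case it is at least $(\cos\alpha_i+\eta)/5$.

**Lemma 6.** *Let $v\ne0$ and $f$ be vectors of dimension at least two. Suppose that $\|f\|\le\ell\|v\|/2$ and $v^*f=h\omega_i$ with $h\ge8\hat\chi_i\|f\|^2/\ell$. Then there is a matrix $B$ with $Bv=f$, $\|B\|\le\ell$ and $W(B)\subset\mathcal S(\gamma_i,\alpha_i)$.*

*Proof.* By scaling and rotation, assume $\|v\|=1$ and $\gamma_i=0$. Write $a=a_i$ and $\alpha=\alpha_i$. Decompose $f=xv+e^{-ja}yv'$, where $x=he^{j(\alpha-\psi_i)}$, $y\ge0$, and $v'\perp v$ is a unit vector. In the basis $v,v'$, put

$$
B=\begin{bmatrix}x&-e^{-ja}y\\e^{-ja}y&\ell/2\end{bmatrix},
$$

and extend $B$ by zero. Then $Bv=f$ and $\|B\|\le\ell/2+y\le\ell$. The sector condition says that

$$
\operatorname{Re}(e^{j\phi}B)=\begin{bmatrix}\operatorname{Re}(e^{j\phi}x)&-jy\sin(\phi-a)\\jy\sin(\phi-a)&(\ell/2)\cos\phi\end{bmatrix}\ge0
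\quad\text{for }\phi\in\{a,0,-a\}.
$$

The diagonal entries are nonnegative, and for $\phi=a$ the matrix is diagonal. By assumption $\operatorname{Re}x\ge8y^2\cos^2\alpha/\ell$, which settles $\phi=0$. For $\phi=-a$ we have $\operatorname{Re}(e^{-ja}x)\ge\sin\alpha\operatorname{Re}x$. The product of the diagonal entries is then at least $4y^2\sin^2\alpha\cos^2\alpha=y^2\sin^22a$, as required. ∎

### B.2 Without products with $G^*$

We attach a fixed three-dimensional loop to a Toeplitz operator.

*Step 1: the fixed loop.* Put

$$
h_1=72\hat\chi_1/\ell^3,\qquad h_2=16\hat\chi_2/\ell+2h_1>0,\qquad g_\star=\omega_1(h_2e^{j\psi}-h_1).
$$

Since $h_1\le3/\ell$, there are $u',y'\in\mathbb C^2$ with $\|u'\|=1$, $\|y'\|=3/\ell$ and $u'^*y'=h_1\omega_1$. Lemma 6 with $i=1$ gives a matrix $G_0$ with $G_0u'=y'$.

Let $u=(1,u')$ and $y=(g_\star,y')$. By (16), $y^*(-u)=h_2\omega_2$. Also $\|u\|=\sqrt2\le\ell\|y\|/2$. Lemma 6 with $i=2$ gives a matrix $H_0$ with $H_0y=-u$.

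We record the position of $g_\star$. First,

$$
\frac{|g_\star|}\ell\le\frac{16\hat\chi_2}L+\frac{216\hat\chi_1}{L^2},
\quad\text{so}\quad\frac{|g_\star|}\ell\le\frac15\quad\text{and}\quad\frac{|g_\star|}\ell\lesssim\frac1{\Lambda_1}.\tag{17}
$$

Second, $h_1\le h_2/2$ implies $\arg(g_\star/\omega_1)\in[\psi,\min\{2\psi,\pi\}]$. Relative to $\omega_1$, the sector $\mathcal S(\gamma_1,\alpha_1)$ occupies the angles $[\psi_1-2\alpha_1,\psi_1]\subset(-\pi,\psi)$. Thus $g_\star$ lies outside this sector, at an angular distance $\theta$ with $0<\theta\le\min\{6\eta,\pi-\alpha_1\}$.

*Step 2: the symbol.* Let $\nu=2a_1/\pi$. For $0<\ell_1\le\ell$, define

$$
g(z)=-\ell_1e^{j\gamma_1}Q(s),\qquad Q(s)=\frac{s^{1+\nu}}{1-s^2},\qquad s=\frac{1-z}{1+z}.
$$

The function $zg(z)$ is a constant multiple of $(1-z)^{1+\nu}(1+z)^{1-\nu}$, so $g(z)=\sum_{l\ge-1}g_lz^l$. On the unit circle $s$ is imaginary. There $|g|\le\ell$, and $g$ takes its values on the boundary rays of $\mathcal S(\gamma_1,\alpha_1)$.

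We now choose $\ell_1$ and $z_0$ with $g(z_0)=g_\star$. Put $\rho=(5|g_\star|/(4\ell))^{p_1}$, which is at most $1/2$ by (17). Let $s=\rho e^{j(\pi/2-\phi)}$ with $0\le\phi\le\pi/2$. Then $\arg Q(s)=\pi-\alpha_1-\Theta(\phi)$, where

$$
\Theta(\phi)=(1+\nu)\phi-\arctan\frac{\rho^2\sin2\phi}{1+\rho^2\cos2\phi}\ge\frac\phi3.
$$

Since $\Theta(0)=0$ and $\Theta(\pi/2)=\pi-\alpha_1$, there is $\phi$ with $\Theta(\phi)=\theta$ and $0<\phi\le3\theta$. After conjugating $s$ if necessary, $-e^{j\gamma_1}Q(s)$ has the argument of $g_\star$. Moreover $|Q(s)|\ge\frac45\rho^{1+\nu}=|g_\star|/\ell$. So $\ell_1=|g_\star|/|Q(s)|$ and $z_0=(1-s)/(1+s)$ are as required.

The number $\varrho=|z_0|$ lies in $[1/3,1)$, and by (17),

$$
1-\varrho^2=\frac{4\operatorname{Re}s}{|1+s|^2}\le12\rho\theta\lesssim\eta\Lambda_1^{-p_1}=1/K_1.
$$

*Step 3: the instance.* On square-summable sequences, with basis $e_0,e_1,\dots$, define $(Tx)_t=\sum_{l\ge-1}g_lx_{t+l}$, where $x_{-1}=0$. This Toeplitz operator is a compression of a multiplication operator whose values are the boundary values of $g$. Hence $\|T\|\le\ell$ and $W(T)\subset\mathcal S(\gamma_1,\alpha_1)$. For $x=(z_0^t)_{t\ge0}$, the vector $Tx-g_\star x$ is a multiple of $e_0$. Take

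$$
A_1=T\oplus(G_0\otimes I),\qquad A_2=H_0\otimes I,\qquad u^\star=(u\otimes x,\ y\otimes x),
$$

and $E_k=\mathbb C^3\otimes\operatorname{span}\{e_0,\dots,e_k\}$. Then $w_1=0$, $w_2\in E_0$ and $\|(I-P_k)u^\star\|=\varrho^{k+1}\|u^\star\|$. The mapping conditions of Lemma 5 hold because $g_l=0$ for $l<-1$. This establishes (15) with $M_1=K_1$.

### B.3 With products with $G^*$

Choose $Y>0$ so that $Y^2$ is the point of $[8/L,L/8]$ nearest to $\hat\chi_2/\hat\chi_1\in[0,\infty]$. Put

$$
h=\frac{16}\ell\max\{\hat\chi_1Y^2,\hat\chi_2\},\qquad c=h/Y>0.
$$

If the ratio lies in the interval, then $c=16\sqrt{\hat\chi_1\hat\chi_2/L}$. Otherwise $c=16\sqrt8\,\max_i\hat\chi_i/L$. Since $L\ge1024$, we have $c\le1/2$. Furthermore,

$$
c^2\lesssim\frac{\chi_1\chi_2}L+\frac{\chi_1^2+\chi_2^2}{L^2}\le\frac L{\Lambda_1\Lambda_2}.
$$

Set $\varrho=1-c\min\{1,2\psi\}$. Then $1/2\le\varrho<1$ and $1-\varrho\lesssim1/K_0$. Define

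$$
g=h\omega_1\frac{1-\varrho e^{j\psi}}{1-\varrho^2},\qquad
X=h\omega_1\frac{e^{j\psi}-\varrho}{1-\varrho^2}.
$$

These numbers satisfy $g+\varrho X=h\omega_1$ and $X+\varrho g=-h\bar\omega_2$. Also,

$$
|g|=|X|\le h\min\Big\{\frac1{1-\varrho},\ 1+\frac\psi{1-\varrho}\Big\}\le Y.
$$

Let $r=\sqrt\varrho$. Lemma 6 provides $2\times2$ matrices $G_0$ and $H_0$, obeying the respective norm and sector bounds, such that

$$
G_0\begin{bmatrix}1\\r\bar X/Y\end{bmatrix}=\begin{bmatrix}g\\rY\end{bmatrix},\qquad
H_0\begin{bmatrix}Y\\rg\end{bmatrix}=-\begin{bmatrix}\bar X/Y\\r\end{bmatrix}.
$$

Indeed, in the first case $v^*f=h\omega_1$, $\|v\|\ge1$ and $\|f\|^2\le2Y^2\le L/4$. In the second, $v^*f=h\omega_2$, $\|v\|\ge Y$ and $\|f\|^2\le2\le LY^2/4$. The condition on $h$ holds in both cases by its definition.

Let $A_1$ act as $G_0$ on each coordinate pair $(2t,2t+1)$, $t\ge0$. Let $A_2$ act as $0$ on coordinate $0$ and as $H_0$ on each pair $(2t+1,2t+2)$. Define

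$$
(u_1^\star,u_2^\star)_{2t}=r^{2t}(1,g),\qquad
(u_1^\star,u_2^\star)_{2t+1}=r^{2t+1}(\bar X/Y,\ Y).
$$

This solves (1) with $w_1=e_0$ and $w_2=0$. The subspaces $E_k=\operatorname{span}\{e_0,\dots,e_{2k}\}$ satisfy the mapping conditions of Lemma 5, including those for the adjoints. The coordinates of $u^\star$ from $2k+2$ onward have norm $\varrho^{k+1}\|u^\star\|$. This establishes (15) with $M_1=K_0$ and completes the proof. ∎
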